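\documentclass[a4paper]{article}

\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Approximation Guarantee for the Stackelberg Budget Allocation Game\\ with a Constant Follower Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the Stackelberg budget allocation game, a leader commits to a random choice of advertising media, and a follower then chooses media to compete for the same customers.
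Hatano \emph{et~al.}\ proved that, when the follower's budget is constant, the leader's optimal utility can be approximated within a factor $1-1/e-\epsilon$, up to an explicit additive term, in time polynomial in the input size and $1/\epsilon$.
Their proof relies on a multiplicative weights scheme for robust submodular maximization.
In this paper, we prove the theorem by running the greedy algorithm once, on mixed strategies instead of sets.
The analysis consists of a union bound, an averaging step, and a count of the tight constraints at a vertex.
The only result used without proof is that linear programs can be solved in polynomial time.
The argument also gives the theorem with $\epsilon=0$.
\end{abstract}

\section{Introduction}
A basic task in \emph{computational advertising} is to select a few media that together reach many customers.
The \emph{bipartite influence model} of Alon \emph{et~al.}~\cite{AlonGT12} describes this task for one advertiser.
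Hatano \emph{et~al.}~\cite{Hatano19} added a competitor and obtained a non-zero-sum game, the \emph{Stackelberg budget allocation game}.
Here a \emph{leader} announces a distribution over sets of media.
A \emph{follower} answers with a set of his own, which may win both new customers and customers of the leader.

The main theorem on this game~\cite[Theorem~5.2]{Hatano19} assumes that the follower's budget is constant.
It gives a polynomial-time algorithm that secures a $1-1/e-\epsilon$ fraction of the leader's optimal utility, up to an additive term.
The proof passes to a zero-sum game by a short calculation, and solves that game by a theorem of Kawase and Sumita~\cite{KawaseS19}.
Most of the work lies in the latter theorem.
It combines the convergence analysis of multiplicative weights, a truncation of the payoffs that makes the convergence fast enough, and an approximation algorithm for submodular maximization that is called in every iteration.

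In this paper, we keep the zero-sum game but solve it directly.
Starting from the empty set, we repeat one step $k$ times, where $k$ is the number of media the leader can buy: \emph{extend each set currently in use by at most one medium in all possible ways, and take the best mixture of the resulting sets.}
Two observations make this work.
\begin{itemize}
\item The best mixture needs no more sets than the follower has pure strategies, so the list of sets stays short.
\item Adding a random medium of an optimal strategy closes a $1/k$ fraction of the gap against every follower strategy at once. The best mixture does at least as well in the worst case.
\end{itemize}
The proof needs no regret bound, no truncation, no approximation subroutine and no accuracy parameter.
It yields the theorem of Hatano \emph{et~al.}\ under the same assumption, and with $\epsilon=0$.

Section~\ref{sec:rel} discusses earlier proofs and the sources of our ideas.
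Sections~\ref{sec:pre} and~\ref{sec:model} fix the notation and recall the game.
Section~\ref{sec:alg} contains the algorithm and its analysis, and Section~\ref{sec:con} concludes.

\section{Related work}\label{sec:rel}
The zero-sum game of~\cite{Hatano19} asks for a distribution over sets that maximizes the smallest expected value of several monotone submodular functions.
Krause \emph{et~al.}~\cite{KrauseRG11} and Chen \emph{et~al.}~\cite{ChenLSS17} approached such problems by letting a no-regret learner play against the greedy algorithm, which leaves an additive error.
Kawase and Sumita~\cite{KawaseS19} made the error multiplicative, and also covered matroid and knapsack constraints, which we do not treat.
Wilder~\cite{Wilder18} used a continuous relaxation followed by rounding.
Hellerstein \emph{et~al.}~\cite{HellersteinLP19} solved general zero-sum games from approximate best responses, either by multiplicative weights or by the ellipsoid method with approximate separation.
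Their second method loses no $\epsilon$, so the removal of $\epsilon$ is also within reach of earlier techniques.
Each of these routes needs an analysis of submodular maximization together with a separate analysis of learning, rounding or approximate separation.
Our proof replaces the latter by a count of constraints.

The ideas we use have clear precedents.
The recurrence leading to $1-1/e$ is that of Nemhauser \emph{et~al.}~\cite{NemhauserWF78}.
The closest algorithm is due to Spaeh and Miyauchi~\cite{SpaehM25}, who sample each greedy element from the solution of a linear program (LP).
Their Lemmas~4.1 and~4.4 give the ratio $1-1/e$ in expectation for every objective, measured against the best single set.
Our Lemma~\ref{lem:step} is the same averaging argument applied to two distributions.
Their procedure, however, only samples from a distribution whose support may be exponentially large, while here we must output a mixed strategy together with an exact best response to it.

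The device of choosing an LP vertex in every round, so that the support stays small, is due to Buchbinder and Feldman~\cite{BuchbinderF16}, who used it to derandomize algorithms for a single submodular function.
Optimal strategies of small support in matrix games go back to Shapley and Snow~\cite{ShapleyS50}, and Kawase and Sumita~\cite{KawaseS19} note that an LP can sparsify their final output.
Our contribution is to let one restricted matrix game per round perform both the greedy choice and the sparsification.
We are not aware of an earlier proof of this form.

\section{Preliminary}\label{sec:pre}

\subsection{Bipartite influence model}
Let $U$ be a set of $n$ media and $V$ a set of customers, joined by a bipartite graph.
Medium $u$ activates customer $v$ with probability $p_{uv}$, independently of all other pairs, where $p_{uv}=0$ if $uv$ is not an edge.
A set $S\subseteq U$ activates $v$ if one of its members does, which happens with probability
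\[
P_v(S)=1-\prod_{u\in S}(1-p_{uv}).
\]
For all $S,T\subseteq U$, we have
\begin{equation}\label{eq:union}
P_v(T)-P_v(S)\le\sum_{u\in T}\bigl(P_v(S\cup\{u\})-P_v(S)\bigr).
\end{equation}
This is a union bound.
If $T$ activates $v$, then either $S$ activates $v$, or some $u\in T$ activates $v$ while $S$ does not.
For a given $u$, the latter event has probability $P_v(S\cup\{u\})-P_v(S)$.

\subsection{Linear programming}
We use the following standard fact~\cite{Khachiyan79,GroetschelLS88}.
If an explicitly given rational LP has a finite optimum and its feasible region contains no line, then an optimal vertex can be computed in time polynomial in the size of the LP.

\section{Stackelberg budget allocation game}\label{sec:model}
We recall the game of~\cite{Hatano19}.
Besides $p_{uv}$, each edge carries a probability $p_{F,uv}$ that the follower, by using $u$, takes over a customer $v$ whom the leader has activated.
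We put $p_{F,uv}=0$ on non-edges and $P_{F,v}(S)=1-\prod_{u\in S}(1-p_{F,uv})$.
The two players have nonnegative integer budgets $k_L$ and $k_F$.
All probabilities are rational, and $\Lambda$ denotes the size of the input.

The pure strategies of the leader form the family $S_L=\{S\subseteq U\mid |S|\le k_L\}$, and those of the follower form $D_F=\{y\subseteq U\mid |y|\le k_F\}$.
Let $D_L$ be the set of probability distributions on $S_L$.
For $x\in D_L$, let $\supp(x)$ be its support and let $P_v(x)=\E_{S\sim x}[P_v(S)]$.
We identify a set with the distribution concentrated on it.
The leader's utility $f$ and the follower's utility $g$ are
\begin{align*}
f(x,y)&=\sum_{v\in V}P_v(x)\bigl(1-P_{F,v}(y)\bigr),\\
g(x,y)&=\sum_{v\in V}\Bigl(P_v(x)P_{F,v}(y)+\bigl(1-P_v(x)\bigr)P_v(y)\Bigr).
\end{align*}
The follower's best responses to $x$ form the set $\BR(x)=\argmax_{y\in D_F}g(x,y)$.

\begin{definition}
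A \emph{strong Stackelberg equilibrium} $(x^*,y^*)$ is a maximizer of $f(x,y)$ subject to $x\in D_L$ and $y\in\BR(x)$.
A pair $(x',y')$ with $x'\in D_L$ is \emph{$(\alpha,\beta)$-approximate} if $y'\in\BR(x')$ and $f(x',y')\ge\alpha f(x^*,y^*)-\beta$.
\end{definition}

\section{Approximation algorithm}\label{sec:alg}

\subsection{Zero-sum game}
Following~\cite{Hatano19}, let $\Phi(x,y)=\sum_{v\in V}P_v(x)-g(x,y)$.
Expanding $g$ gives
\begin{align}
\Phi(x,y)&=f(x,y)-\sum_{v\in V}\bigl(1-P_v(x)\bigr)P_v(y)\label{eq:phi-f}\\
&=\sum_{v\in V}\bigl(1-P_{F,v}(y)+P_v(y)\bigr)P_v(x)-\sum_{v\in V}P_v(y).\label{eq:phi-P}
\end{align}
In particular, $\Phi(x,y)=\E_{S\sim x}[\Phi(S,y)]$.
Define
\[
\varphi(x)=\min_{y\in D_F}\Phi(x,y),\qquad C=\max_{y\in D_F}\sum_{v\in V}P_v(y).
\]
Since $\Phi+g$ does not depend on $y$, the minimum defining $\varphi(x)$ is attained exactly on $\BR(x)$.
Since the coefficient of each $P_v(x)$ in~\eqref{eq:phi-P} is nonnegative,
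\begin{equation}\label{eq:start}
\varphi(x)\ge\varphi(\emptyset)=-C\qquad\text{for all }x\in D_L.
\end{equation}

\subsection{Greedy algorithm on mixed strategies}
Let $k=\min\{k_L,n\}$.
For $x\in D_L$, let
\[
\F(x)=\{S\cup A\mid S\in\supp(x),\ A\subseteq U,\ |A|\le1\}.
\]
For a nonempty family $\F\subseteq S_L$, the following LP maximizes $\varphi$ over the distributions on $\F$:
\begin{equation}\label{eq:lp}
\begin{array}{rll}
\max&\lambda\\[2pt]
\text{s.t.}&\sum_{S\in\F}\Phi(S,y)\,x_S\ge\lambda&\forall y\in D_F,\\[2pt]
&\sum_{S\in\F}x_S=1,\\[2pt]
&x_S\ge0&\forall S\in\F.
\end{array}
\end{equation}
This LP is feasible, $x$ lies in a simplex, and $\lambda$ is bounded above.
Hence the optimum is finite and the feasible region contains no line.

Algorithm~\ref{alg:greedy} solves $k$ such programs.
Every set in $\F(x^{i-1})$ has at most $i$ elements, so all strategies it considers respect the leader's budget.

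\begin{algorithm}[ht]
\caption{Greedy algorithm on mixed strategies}\label{alg:greedy}
$x^0\leftarrow$ the distribution concentrated on $\emptyset$\;
\For{$i=1$ \KwTo $k$}{
  $(x^i,\lambda^i)\leftarrow$ an optimal vertex of LP~\eqref{eq:lp} with $\F=\F(x^{i-1})$\;
}
\Return $x'=x^k$ and any $y'\in\argmin_{y\in D_F}\Phi(x',y)$\;
\end{algorithm}

We first show that the supports stay small.

\begin{lemma}\label{lem:support}
For $0\le i\le k$, we have $|\supp(x^i)|\le|D_F|$.
\end{lemma}
\begin{proof}
This is clear for $i=0$.
LP~\eqref{eq:lp} has $|\F|+1$ variables, so at least $|\F|+1$ of its constraints are tight at a vertex.
Only $|D_F|+1$ constraints are not of the form $x_S\ge0$.
Thus at least $|\F|-|D_F|$ of the variables $x_S$ are zero.
\end{proof}

We next show that every round makes the usual greedy progress.

\begin{lemma}\label{lem:step}
For every $x^*\in D_L$ and $1\le i\le k$, we have
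\[
\varphi(x^i)\ge\Bigl(1-\frac1k\Bigr)\varphi(x^{i-1})+\frac1k\,\varphi(x^*).
\]
\end{lemma}
\begin{proof}
Draw $S\sim x^{i-1}$ and $T\sim x^*$ independently, and note that $|T|\le k$.
Let $R=S\cup\{u\}$ with probability $1/k$ for each $u\in T$, and let $R=S$ with the remaining probability.
Fix $y\in D_F$.
By~\eqref{eq:phi-P}, $\Phi(\cdot,y)$ is a nonnegative combination of the functions $P_v$ plus a constant, so it inherits~\eqref{eq:union}.
Therefore
\begin{align*}
\E[\Phi(R,y)\mid S,T]
&=\Phi(S,y)+\frac1k\sum_{u\in T}\bigl(\Phi(S\cup\{u\},y)-\Phi(S,y)\bigr)\\
&\ge\Bigl(1-\frac1k\Bigr)\Phi(S,y)+\frac1k\,\Phi(T,y).
\end{align*}
Averaging over $S$ and $T$ gives $\E[\Phi(R,y)]\ge(1-1/k)\varphi(x^{i-1})+\varphi(x^*)/k$.
The distribution of $R$ does not depend on $y$ and is supported in $\F(x^{i-1})$.
Together with this lower bound as $\lambda$, it is thus a feasible solution of the LP in round $i$, whose optimal value is $\varphi(x^i)$.
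\end{proof}

The theorem now follows.
Its case $\epsilon>0$ is Theorem~5.2 of~\cite{Hatano19}.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:greedy} runs in time polynomial in $\Lambda$ and $|D_F|$, and hence polynomial in $\Lambda$ when $k_F$ is constant.
Let $(x',y')$ be its output, let $(x^*,y^*)$ be any strong Stackelberg equilibrium, and put
\[
\epsilon_1=\sum_{v\in V}\bigl(1-P_v(x')\bigr)P_v(y'),\qquad
\epsilon_2=\sum_{v\in V}\bigl(1-P_v(x^*)\bigr)P_v(y^*).
\]
Then, for every $\epsilon\ge0$, the pair $(x',y')$ is $(1-1/e-\epsilon,\beta)$-approximate, where
\[
\beta=(1-1/e)\epsilon_2-\epsilon_1+(1/e+\epsilon)C.
\]
\end{theorem}
\begin{proof}
There are $k\le n$ rounds, and $|\F(x^{i-1})|\le(n+1)|D_F|$ by Lemma~\ref{lem:support}.
Each coefficient $\Phi(S,y)$ is computed from the input in time polynomial in $\Lambda$.
Only the support passes from one round to the next, so bit lengths do not accumulate.
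The response $y'$ is found by enumeration.
Since $|D_F|\le(n+1)^{k_F}$, both claims on the running time follow.

Suppose that $k\ge1$.
Lemma~\ref{lem:step} says that $\varphi(x^*)-\varphi(x^i)\le(1-1/k)\bigl(\varphi(x^*)-\varphi(x^{i-1})\bigr)$.
By~\eqref{eq:start}, the initial gap is $\varphi(x^*)+C\ge0$.
As $(1-1/k)^k\le1/e$, we obtain
\begin{equation}\label{eq:gap}
\varphi(x^*)-\varphi(x')\le\frac{\varphi(x^*)+C}{e}.
\end{equation}
If $k=0$, the leader has only one strategy, and both sides of~\eqref{eq:gap} are zero.

Both $y'$ and $y^*$ are best responses, so~\eqref{eq:phi-f} gives $\varphi(x')=f(x',y')-\epsilon_1$ and $\varphi(x^*)=f(x^*,y^*)-\epsilon_2$.
Substituting into~\eqref{eq:gap} yields
\[
f(x',y')\ge(1-1/e)f(x^*,y^*)-\bigl((1-1/e)\epsilon_2-\epsilon_1+C/e\bigr).
\]
This is the claim for $\epsilon=0$.
For $\epsilon>0$, the claimed lower bound is smaller by $\epsilon\bigl(f(x^*,y^*)+C\bigr)\ge0$.
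\end{proof}

\section{Conclusion}\label{sec:con}
We proved the approximation guarantee for the Stackelberg budget allocation game with a constant follower budget by one greedy pass over mixed strategies.
The algorithm is deterministic, solves at most $k_L$ linear programs, and returns a strategy supported on at most $|D_F|$ sets.
The factor $1-1/e$ in Theorem~\ref{thm:main} cannot be replaced by a larger constant unless $\mathrm{P}=\mathrm{NP}$: for $k_F=0$ the additive term vanishes, and the problem contains maximum coverage~\cite{Feige98,Hatano19}.

\end{document}
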